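# Approaching the Rate-Distortion Limit at Polynomial Speed with Optimally Sparse Coupled Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lossy compression with Low-Density Generator-Matrix (LDGM) codes at a small gap $\epsilon$ from the rate-distortion limit. For the binary symmetric source, fix a Hamming distortion $D\in(0,1/2)$, and put $R=1-h_2(D)$ and $B=2\sqrt{D(1-D)}$. For every fixed $\eta>0$ and all sufficiently small $\epsilon$, we construct a spatially coupled LDGM code of block length at most $\epsilon^{-21}$ and check degree at most $(1+\eta)R\ln(1/\epsilon)/\ln(1/B)$. A decimation encoder, guided by exact marginals, comes within $\epsilon$ of the limit in rate and expected distortion. It uses $O(\ln\ln(1/\epsilon))$ arithmetic operations per source bit. The degree is optimal to first order, even among non-linear decoders that read fixed sets of code-bits and have unrestricted encoders. With non-linear checks we also obtain logarithmic degree, polynomial block length and efficient encoding for every finite memoryless source. The codes are structured rather than drawn from a Poisson ensemble, and the constants are very large.

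## I. Introduction

A lossy compression scheme is judged by what it costs to come within $\epsilon$ of Shannon's limit. Three costs matter: the block length, the work of the encoder, and the number of compressed bits that must be read to reconstruct one source symbol. Trellis codes [2] reach the limit with work exponential in the constraint length. Polar codes [3], [4] reach it with quasi-linear work and a block length polynomial in $1/\epsilon$ [5], [6]. Pruning reduces their work per bit to a doubly logarithmic quantity [7]. However, a polar code of length $N$ and positive rate has average check degree at least $N^{1/2-o(1)}$.

LDGM codes do well on the third count. Under optimal encoding their gap is exponentially small in the check degree $l$ [8], [9], and it is positive for every finite $l$ [10], [11]. The difficulty is to encode. Aref, Macris and Vuffray [1] proposed spatially coupled LDGM ensembles with Belief Propagation Guided Decimation (BPGD). Their simulations and cavity computations indicate that BPGD then approaches the Shannon limit, and that it samples the Gibbs measure almost down to the temperature of Shannon's test channel. Threshold saturation for related density evolution equations is proved in [12]. Such analyses send the block length to infinity first. They use tree-like neighborhoods whose depth grows with the length of the chain, and do not give a block length polynomial in $1/\epsilon$.

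Sparsity can also be obtained by cutting the source into short blocks. This gives a gap of order $(\ln l)/l$ [13]. Sparse generator matrices have been built from short polar blocks for channel coding [15], with degrees that are still polynomial in the inverse gap. For almost lossless compression, a logarithmic number of probes is known to suffice [14].

In this paper we show that the exponentially small gap of LDGM codes can be reached at polynomial cost, with the best possible exponent. We know of no earlier lossy compressor that combines degree $O(\ln(1/\epsilon))$ with block length and encoding time polynomial in $1/\epsilon$. We keep three ingredients of [1]: a coupled chain, the Gibbs measure of the test channel, and decimation with randomized rounding. We change the graph so that every marginal can be computed exactly. We do not analyze the Poisson ensemble or the particular BPGD algorithm of [1].

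The main idea is as follows. When decimation is exact, the rate loss is the entropy of the code-bits at the moments when they are fixed. Polar codes recover this entropy by transforming the undecided bits again and again, which multiplies the degrees. We instead connect an undecided bit to checks at the next position of the chain. This determines the bit and transfers its entropy to that position, where it is recovered. The positions shrink geometrically, and degrees do not accumulate along the chain.

Several tools are borrowed. The analysis of randomized rounding is that of Korada and Urbanke [4]. Random kernels of constant size, chosen separately for each synthetic channel, appear in [16]. Iterating parity checks of growing length goes back to Elias [17]. Geometrically shrinking layers are used in [18], and superposing one block on the next in [19].

Section II states the results. Section III describes the encoder for a general class of recursive codes. Section IV builds the coupled chain. Sections V and VI treat the binary symmetric source and general sources. The appendices contain a random coding lemma and the converse.

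## II. Sparse Codes for Lossy Compression

### A. The Binary Symmetric Source

Let $x$ be uniform on $\{0,1\}^N$. A decoder maps $m$ code-bits $u$ to a word $\hat x(u)\in\{0,1\}^N$. Its rate is $m/N$, and distortion is relative Hamming distance. It has *check degree at most $l$* if each $\hat x_a$ depends only on a fixed set of at most $l$ code-bits. It is an LDGM code if each $\hat x_a$ is the sum modulo 2 of these bits.

Fix $D\in(0,1/2)$. With $h_2$ the binary entropy, set
$$R=1-h_2(D),\qquad B=2\sqrt{D(1-D)},\qquad l^*(\epsilon)=\frac{R\ln(1/\epsilon)}{\ln(1/B)}.$$
The Gibbs measure of the test channel is
$$\mu_\beta(u\mid x)\propto e^{-2\beta|x+\hat x(u)|},\qquad \beta=\tfrac12\ln\tfrac{1-D}{D}.$$
As is usual for successive cancellation, we count arithmetic operations on real numbers and random draws at unit cost.

### B. Main Results

**Theorem 1.** *Fix $D\in(0,1/2)$ and $\eta>0$. For every sufficiently small $\epsilon$ there are an LDGM code and a randomized encoder with the following properties.*

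*i) The block length is $N\le\epsilon^{-21}$, the rate is at most $R+\epsilon$, and the check degree is at most $(1+\eta)l^*(\epsilon)$.*

*ii) The expected distortion is at most $D+\epsilon$. On average over $x$, the output of the encoder is within $\epsilon$ of $\mu_\beta(\cdot\mid x)$ in total variation.*

*iii) The encoder uses at most $C(D,\eta)\,N\ln\ln(1/\epsilon)$ operations.*

*iv) Checks and code-bits can be placed on a chain of $O(\ln(1/\epsilon))$ positions so that a check at position $z$ involves only code-bits at $z$ and $z+1$.*

**Theorem 2.** *Fix $D\in(0,1/2)$ and $\eta>0$, and let $\epsilon$ be sufficiently small. Suppose that a decoder of any block length, linear or not, has rate at most $R+\epsilon$ and expected distortion at most $D+\epsilon$ under some encoder. Then its check degree is at least $(1-\eta)l^*(\epsilon)$.*

Thus the best gap at check degree $l$ is $B^{(1+o(1))l/R}$, and polynomial block length and efficient encoding cost nothing in this exponent. By comparison, the Poisson ensembles of [1] have a gap of at least $e^{-(1-B+o(1))l/R}$ under optimal encoding (Appendix B). Since $1-B<\ln(1/B)$, for large $l$ our encoder does better than exhaustive search on those ensembles.

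**Theorem 3.** *Consider a memoryless source with finite source and reproduction alphabets and a bounded distortion measure. Let $D$ be an achievable distortion with rate-distortion function $R(D)>0$. There is a constant $C$ such that, for every sufficiently small $\epsilon$, some code of block length $N\le\epsilon^{-C}$ has rate at most $R(D)+\epsilon$ and the following properties. Each reconstructed symbol is a function of a fixed set of at most $C\ln(1/\epsilon)$ code-bits. A randomized encoder attains expected distortion at most $D+\epsilon$ with at most $CN\ln^2(1/\epsilon)$ operations.*

## III. Decimation with Exact Marginals

### A. Letters and Channels

A *letter* is a pair $(b,X)$, where $X$ is a source symbol and $b$ is uniform on $\mathbb F_2^h$. For the binary symmetric source, $h=1$ and $X=b+e$ with $e$ an independent Bernoulli$(D)$ bit. Larger $h$ is needed only in Section VI. Under the reference measure $P$, letters are independent and identically distributed.

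For $c\in\mathbb F_2^h$ let
$$Z_c=\sum_{b,x}\sqrt{P(b,x)P(b+c,x)}\le1.$$
Throughout Sections III and IV we assume, for constants $R>0$ and $B\in(0,1)$ and a vector $c_*$, that
$$R/2\le I(b;X)\le R,\qquad Z_{c_*}\le B.\tag{1}$$
For the binary symmetric source this holds with $c_*=1$ and the constants of Section II. Entropies are in bits.

A *channel* is a pair $(V,Y)$ consisting of a uniform bit and an observation. With $\theta=E[(-1)^V\mid Y]$, define
$$Z=E\sqrt{1-\theta^2},\qquad T=E|\theta|,\qquad H=H(V\mid Y),\qquad I=1-H.$$
We have the standard bounds $H\le Z$ and $I\ge T^2/2$.

The numbers $Z$ and $T$ are the Bhattacharyya coefficient and the total variation distance between the two laws of $Y$ given $V$. So for conditionally independent observations of one bit, $Z$ is multiplicative and $T$ is subadditive. For the sum of the bits of independent channels the biases $\theta$ multiply. In that case $T$ is multiplicative and $Z$ is subadditive.

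### B. Schemes

A *node of size $n$* consists of $n$ independent copies of a channel. An *operation* divides these copies into groups of $k$ and adds $r\ge0$ new letters to each group. In every group it applies the same invertible linear map
$$(V_1,\dots,V_k,b^{(1)},\dots,b^{(r)})\longmapsto(U_1,\dots,U_{k+hr}).$$
This produces $k+hr$ ordered *children*, each of size $n/k$. The $j$-th child has bit $U_j$ and observation
$$(Y_1,\dots,Y_k,\ X^{(1)},\dots,X^{(r)},\ U_1,\dots,U_{j-1}).$$

A *scheme* is a finite tree obtained from a root node by repeated operations. No letter is added twice. We list the bits of the leaves in depth-first order, with any order inside a leaf.

**Lemma 4.** *The leaf bits are an invertible linear function of the root bits and the letter bits. Consider one leaf bit. Its conditional law given the root observations, all source symbols and all earlier leaf bits equals its conditional law given its own observation.*

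*Proof.* The first claim follows by composing the operations, and it applies to every subtree.

For a node $\nu$, let $\mathcal F_\nu$ be generated by the root observations, all source symbols, and the leaf bits preceding the subtree of $\nu$. We show the following by induction from the root. The observations of $\nu$ are $\mathcal F_\nu$-measurable. Given $\mathcal F_\nu$, the bits of $\nu$ and the vectors $b$ of the letters added in its subtree are independent, with laws $P(V\mid Y)$ and $P(b\mid X)$.

This is clear at the root. By the first claim, passing from $\nu$ to its $j$-th child reveals exactly two things. One is $U_1,\dots,U_{j-1}$ in each group. The other is the bits of the letters added in the subtrees of the earlier children. Conditioning the product law on these gives the assertion for the child. ∎

### C. The Encoder

Mark each leaf as *stored* or *frozen*. The stored bits are the code-bits, and the frozen bits have prescribed values. The decoder inverts the linear map of Lemma 4 to obtain the letter bits.

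The encoder traverses the tree depth first. It enters each node knowing the posterior of each of its bits.

1. At a stored leaf, it draws each bit from its posterior.
2. At a frozen leaf, it assigns the prescribed values.
3. At any other node, it visits the children in order, computing their posteriors from the values already returned. It then inverts the operation and returns the bits of the node.

If a conditioning event has probability zero, any default may be used. This is the sum-product algorithm on a factorization of the generator matrix, interleaved with randomized decimation.

Let $Q$ be the joint law of the source and the leaf bits when the frozen values are uniform and independent of the source. Then
$$\|P-Q\|_{\rm TV}\le\tfrac12\sum_{\text{frozen bits}}T.\tag{2}$$
Indeed, couple the two processes one bit at a time. By Lemma 4, a first disagreement can occur only at a frozen bit, where it has conditional probability $|\theta|/2$.

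Call a root *blank* if its observations are constant. For a scheme with a blank root and $N$ letters, Lemma 4 and the chain rule give $\sum_{\text{leaf bits}}I=N\,I(b;X)$. So the number $m$ of stored bits satisfies
$$m\le NR+\sum_{\text{stored bits}}Z.\tag{3}$$

### D. Three Elementary Operations

- **Parity$(k)$** adds no letters and sets $U_i=V_i+\dots+V_k$. Thus $V_i=U_i+U_{i+1}$, with $U_{k+1}=0$.
- **Repeat$(k)$** adds no letters and sets $U_i=V_i+V_k$ for $i<k$, and $U_k=V_k$.
- **Copy$(r)$** has groups of size one and adds $r$ letters. Its outputs are the $hr$ coordinates of $b^{(1)}+Vc_*,\dots,b^{(r)}+Vc_*$, followed by $V$.

**Lemma 5.** *Let a node have parameters $Z$ and $T$.*

*i) Under Parity$(k)$, every child but the first has Bhattacharyya parameter at most $kZ^2$.*

*ii) Under Repeat$(k)$, every child but the last has total variation parameter at most $kT^2$.*

*iii) Under Copy$(r)$, the last child has Bhattacharyya parameter at most $B^r$.*

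*For fixed $h$, the encoder spends $O(1)$ operations per output bit on each of these.*

*Proof.* i) The relevant observations of $U_i$ are $(U_{i-1},Y_{i-1})$ and $(Y_i,\dots,Y_k)$. They are independent given $U_i$. The first has parameter $Z$ and the second has parameter at most $kZ$.

ii) The bit $V_k$ has the conditionally independent observations $Y_k$ and $(U_j,Y_j)$, $j<i$. Each has parameter $T$, so together they have parameter at most $kT$. Adding the independent bit $V_i$ multiplies this by $T$.

iii) Given $V$, the pairs $(b^{(j)}+Vc_*,X^{(j)})$ are independent. Each has parameter $Z_{c_*}$.

For Parity the encoder first computes the suffix products of the biases. For Repeat and Copy it maintains the posterior of $V_k$ or $V$ as the outputs are fixed. ∎

## IV. The Coupled Construction

### A. Parameters

Set $\lambda=\log_2(1/\epsilon)$ and $\tau=\ln(1/\epsilon)/\ln(1/B)$, so that $B^\tau=\epsilon$. Let $A\ge1$ be a constant. We want stored bits to have $Z\le\epsilon$ and frozen bits to have $T\le\epsilon^A$.

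Let $a$ be an integer that is large in terms of $R$ and $B$ only. Define
$$a_0=a,\qquad a_{j+1}=\lfloor3a_j/2\rfloor,\qquad k_j=2^{a_j},\qquad \Pi_j=k_0\cdots k_{j-1}.$$
Since $4a_j/3\le a_{j+1}\le3a_j/2$, we have
$$k_{j+1}^2\le k_j^3,\qquad \Pi_{j+1}\le k_j^4,\qquad \log_2\Pi_j\le2a\,2^{0.6j}.\tag{4}$$
In particular $\Pi_j\Pi_{j+1}^{-0.95}\le k_j^{-0.8}$. Put
$$\kappa(a)=\sum_{j\ge0}2^{j+1}k_j^{-0.8}=O(2^{-0.8a}).$$
Let $r_a=\lceil2a/\log_2(1/B)\rceil$, so that $B^{r_a}\le k_0^{-2}$. We may assume $\kappa(a)\le1$ and $2r_a\le a^3$.

During the construction we allow a third kind of leaf, called *pending*, on which no condition is imposed. For a scheme with root size $n$, define
$$\text{load}=\sum_{\text{pending leaves }\nu}(n_\nu/n)^{0.95},$$
where $n_\nu$ is the size of $\nu$. The number of pending bits is at most $n$ times the load. The exponent $0.95$ will give the polynomial block length.

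The *span* of a scheme is the largest ratio $n/n_\nu$ over its leaves. All group sizes will be powers of two. A scheme can therefore be applied whenever $n$ is a power of two at least equal to its span. The first $hr$ children of a Copy operation are always declared pending.

### B. Storing a Nearly Determined Bit

**Lemma 6.** *Let $s\ge a^3$ be an integer, and let a node have $Z\le B^s$. Let $J\ge0$ be the least integer with $(s-r_a)2^J\ge\tau$. The node is the root of a scheme whose leaves are pending or are stored with $Z\le\epsilon$. Each root bit, and each bit to which Copy is applied, is a sum of at most $2^J\le1+4\tau/s$ stored bits. The load is at most $h\kappa(a)s$, the depth is at most $2J$, and the span is at most $2^{5\tau^{0.6}}$.*

*Proof.* At stage $j$ we have $\Pi_j$ nodes of relative size $1/\Pi_j$, each with
$$Z\le z_j:=B^{(s-r_a)2^j}k_j^{-2}.$$
This holds at stage 0. For $j<J$, apply Parity$(k_j)$ to each node. All children but the first have $Z\le k_jz_j^2\le z_{j+1}$, by (4). To the first child apply Copy$(2^{j+1}s)$. Its last child has
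$$Z\le B^{2^{j+1}s}\le B^{(s-r_a)2^{j+1}}k_0^{-2^{j+2}}\le z_{j+1}.$$
These nodes form stage $j+1$. Store the nodes of stage $J$.

A bit of stage $j$ is a sum of at most two bits of stage $j+1$, which gives the bound $2^J$. The load is
$$\sum_{j<J}\Pi_j\,h2^{j+1}s\,\Pi_{j+1}^{-0.95}\le h\kappa(a)s.$$
If $J\ge1$, minimality gives $2^J\le4\tau/s$. The span $\Pi_J$ is then bounded by (4). ∎

Each stage doubles the number of code-bits in a sum and also doubles the exponent of $Z$. The ratio of the two is preserved, apart from the initial loss $r_a$. This is why the final degree has the sharp constant.

### C. Freezing a Nearly Unbiased Bit

**Lemma 7.** *Let a node have $T\le2^{-3a}$, and let $J'(a)\ge0$ be the least integer with $a2^{J'(a)}\ge A\lambda$. The node is the root of a scheme whose leaves are pending, stored with $Z\le\epsilon$, or frozen with $T\le\epsilon^A$. Each root bit is a sum of at most $J'(a)+8\tau/a^3$ stored bits and at most one frozen bit. Each bit to which Copy is applied is a sum of at most $1+4\tau/a^3$ stored bits. The load is at most $h\kappa(a)a^3$, the depth is $O(\ln\lambda)$, and*
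$$\log_2(\text{span})\le4a^{0.4}(A\lambda)^{0.6}+5\tau^{0.6}.$$

*Proof.* At stage $j$ we have at most $\Pi_j$ nodes of relative size $1/\Pi_j$, each with
$$T\le t_j:=k_0^{-2^j}k_j^{-2}.$$
For $j<J'(a)$, apply Repeat$(k_j)$ to each of them. All children but the last have $T\le k_jt_j^2\le t_{j+1}$, and they form stage $j+1$. To the last child apply Copy$(s_j)$ with $s_j=2^ja^3$. Then apply Lemma 6, with $s=s_j$, to the last child of this Copy. Freeze the nodes of stage $J'(a)$.

A bit of stage $j$ is the sum of one copied bit and at most one bit of stage $j+1$. So a root bit involves at most
$$\sum_{j<J'(a)}(1+4\tau/s_j)\le J'(a)+8\tau/a^3$$
stored bits. The load is at most $\sum_jk_j^{-0.8}\,hs_j(1+\kappa(a))\le h\kappa(a)a^3$. If $J'(a)\ge1$ then $2^{J'(a)}\le2A\lambda/a$. The bounds on span and depth follow from (4) and Lemma 6. ∎

### D. The Coupling Step

The next operation accepts an arbitrary channel. It uses the incoming bits as part of the message of a sparse code of constant length on new letters. Put $M=2^{15a}$, and let $g$ be the largest power of two with $g\le M/a$. We write $o_a(1)$ for a quantity that tends to zero as $a\to\infty$, uniformly in the channel, $h$, $s$ and $\epsilon$.

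**Lemma 8.** *Let $h\le4a$ and $a^3\le s\le3a^3$. For every channel there is an operation with groups of size $g$ and $M$ new letters per group, whose outputs are, in order,*
$$f_1,\dots,f_{hM-K},\quad V_1,\dots,V_g,\quad W_1,\dots,W_K$$
*for some $K\le RM$, and which has the following properties.*

*i) The last $g+K$ children have $Z\le B^s/2$.*

*ii) All but at most $16\cdot2^{-a}M$ of the $f$-children have $T\le2^{-3a-1}$.*

*iii) The bits of each new letter are a linear function of at most $h$ of the $f_i$ and at most $(1+o_a(1))(2^h-1)Rs$ of the last $g+K$ outputs.*

The proof is in Appendix A. For fixed $a$ this operation has bounded size, so the encoder computes its posteriors by enumeration.

### E. The Chain

**Proposition 9.** *Assume (1). Fix a large $a$, $h\le4a$ and $A\ge1$. For all sufficiently small $\epsilon$ there is a power of two $n_0\le\epsilon^{-20.5}$ with the following property. Every node whose size $n\ge n_0$ is a power of two is the root of a scheme without pending leaves such that:*

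*i) it has between $n$ and $5an$ letters;*

*ii) all frozen bits have $T\le\epsilon^A$, and all but at most $\epsilon n$ stored bits have $Z\le\epsilon$;*

*iii) each root bit is a sum of at most $\tau/a^3$ stored bits, and the bits of each letter involve at most*
$$(1+o_a(1))(2^h-1)R\tau+9(h+1)\tau/a^3\tag{5}$$
*stored bits;*

*iv) the encoder uses $O(n\ln\lambda)$ operations.*

*Proof.* Choose $J$ with $a^3\le\tau/2^J<2a^3$, and put $s=r_a+\lceil\tau/2^J\rceil$. Then
$$a^3\le s\le3a^3,\qquad (s-r_a)2^J\ge\tau,\qquad s2^J\le(1+o_a(1))\tau.$$

*One round.* To *treat* a node, apply Lemma 8. Apply Lemma 6 to the last $g+K$ children and Lemma 7 to the $f$-children with $T\le2^{-3a}$. Declare the remaining children pending. The resulting load is at most
$$g^{-0.95}\Big(16\cdot2^{-a}M+(g+K)h\kappa(a)s+h^2M\kappa(a)a^3\Big)=O\big(a^6M^{0.05}2^{-0.8a}\big).$$
Since $M^{0.05}=2^{0.75a}$, this is at most $1/2$ for large $a$. The span is at most a power of two $S=2^{O(\lambda^{0.6})}$ that does not depend on the channel.

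*Recursion.* Let $n_0$ be the least power of two with $n_0\ge S(2/\epsilon)^{20}$. Regard the root as a pending node of generation 0. Treat every pending node of size at least $S$; its pending leaves belong to the next generation. Store every pending node of size less than $S$. Sizes fall by a factor of at least $g$ per generation, so there are $O(\ln n)$ generations.

By the bound on the load,
$$\sum_{\nu\text{ in generation }z}n_\nu^{0.95}\le2^{-z}n^{0.95}.$$
Hence generation $z$ contains at most $2^{-z}n$ bits. The pending nodes that are stored directly contain at most $2S^{0.05}n^{0.95}\le\epsilon n$ bits. This proves ii).

The coupling steps add between $a$ and $2a$ letters per treated bit. Each letter added by Copy creates at least one pending bit. The total is therefore at most $4an+n$, which proves i).

*Degrees.* A pending bit is either stored or is one of the outputs $V_i$ of a coupling step. In both cases it is a sum of at most $2^J\le\tau/a^3$ stored bits. This bound involves no later generation.

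For small $\epsilon$, every $f$-bit and every copied bit involves at most $9\tau/a^3$ stored bits. A letter added by Copy is a function of one copied bit and $h$ pending bits. A letter added by a coupling step is a function of at most $h$ of the $f$-bits and of $(1+o_a(1))(2^h-1)Rs$ further bits, each a sum of at most $2^J$ stored bits. This proves iii).

*Work.* The treatment of a node of size $n_\nu$ has depth $O(\ln\lambda)$. Operations never decrease the number of bits, and the leaves of the treatment contain $O(n_\nu)$ bits. So it costs $O(n_\nu\ln\lambda)$ operations. Summing over the generations proves iv). ∎

## V. The Binary Symmetric Source

*Proof of Theorem 1.* Take $h=1$ and $A=23$. Since $R\tau=l^*(\epsilon)$, we can fix $a$ so large that (5) is at most $(1+\eta/2)l^*(\epsilon)$. Apply Proposition 9 to a blank root of size $n_0$. Its $N$ letters form the source block, and $n_0\le N\le5a\epsilon^{-20.5}$. The reconstruction of a letter is its bit $b$.

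By (3), $m\le NR+\epsilon m+\epsilon N$, so the rate is at most $R+3\epsilon$. There are at most $2N$ frozen bits, so (2) gives $\|P-Q\|_{\rm TV}\le\epsilon$. The frozen bits are uniform under both laws. We can therefore fix their values so that the two conditional laws are within $\epsilon$.

The reconstruction is now $Gu+y_0$ for a matrix $G$ and a fixed word $y_0$. Under the conditional law $P$, the vector $u$ is uniform and the source is $Gu+y_0$ plus Bernoulli$(D)$ noise. Its expected distortion is $D$, and the law of $u$ given the source is the Gibbs measure of this affine code. Under the conditional law $Q$ the source is uniform. So the encoder has expected distortion at most $D+\epsilon$, and its average distance from the Gibbs measure is at most $2\epsilon$.

To encode $x$ with the linear code $\hat x(u)=Gu$, run this encoder on $x+y_0$. The degree and the running time are given by Proposition 9.

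Place at position $z$ the letters and stored bits created by treating generation $z$, together with the bits of generation $z$ that are stored directly. The proof of (5) shows that a check at $z$ involves only code-bits at $z$ and $z+1$. Replacing $\epsilon$ by $\epsilon/3$ completes the proof. ∎

*Remark.* The code can be found in randomized time polynomial in $1/\epsilon$. The only choices that depend on a channel are the operation of Lemma 8 and its exceptional children. There are boundedly many candidates, and the lemma leaves a factor of two in both thresholds. It therefore suffices to estimate $Z$ and $T$ to a fixed accuracy by simulating $P$.

## VI. General Sources and Non-Linear Checks

We generate the reproduction symbol from uniform bits, as in Gallager's mapping [20]. This requires of order $\lambda$ bits per symbol. Coding each of them separately would give degree of order $\lambda^2$. The later bits, however, are almost independent of the source, and Lemma 7 handles them at a much smaller cost.

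*Proof of Theorem 3.* Let $(X,\hat X)$ be an optimal test channel and put $R=R(D)$. Write $\hat X=\phi(\xi)$, where $\xi$ is uniform on $[0,1)$ and $\phi$ is constant on each of $q$ intervals, $q$ being the size of the reproduction alphabet. Draw $X$ from $P(X\mid\hat X)$. Let $b_1,b_2,\dots$ be the binary digits of $\xi$. The *head* is $b=(b_1,\dots,b_h)$, with $h=3a+1+\lceil\log_2q\rceil$. The *tail* consists of the next $\lceil\lambda\rceil$ digits.

*Heads.* As $a\to\infty$, $I(b;X)$ increases to $R$, and
$$2^{-h}\sum_cZ_c=\sum_x\Big(E\sqrt{P(x\mid b)}\Big)^2\longrightarrow\sum_x\Big(E\sqrt{P(x\mid\hat X)}\Big)^2.$$
The limit is less than one because $X$ and $\hat X$ are dependent. So (1) holds for all large $a$ with a fixed $B<1$, and $h\le4a$.

*Tails.* Given the earlier digits, $b_{h+i}$ is independent of $X$ unless their dyadic interval contains a discontinuity of $\phi$. This event has probability at most $2^{-3a-i}$. Thus $b_{h+i}$, observed through $X$ and the earlier digits, has
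$$T\le2^{-3\alpha_i},\qquad\alpha_i=a+\lfloor i/3\rfloor.$$
For small $\epsilon$ we have $\alpha_i\le\lambda$.

Let $\Lambda=n_0\,2^{\lceil5A^{0.6}\lambda\rceil}$. Consider a *batch* of $\Lambda$ letters whose heads have been fixed. For $i=1,\dots,\lceil\lambda\rceil$ in turn, their digits $b_{h+i}$ form a node. Apply Lemma 7 to it, with $\alpha_i$ in place of $a$. By the bound on the span, every pending leaf has size at least $n_0$. Complete these leaves by Proposition 9.

The pending leaves produced by Lemma 7 for one batch contain at most
$$3\Lambda h\sum_{\alpha\ge a}\kappa(\alpha)\alpha^3$$
bits. Each such bit accounts for at most $5a+1$ new letters. We fix $a$ so large that a batch creates at most $\Lambda/2$ new letters. This choice does not depend on $A$.

*The code.* Start by applying Proposition 9 to a blank root of size $\Lambda2^{\lceil2\lambda\rceil}$. Divide its letters into batches, leaving fewer than $\Lambda$ aside, and process their tails. Repeat with the newly created letters until fewer than $\Lambda$ remain. The number of new letters at least halves in each round. There are $O(\lambda)$ rounds, and at most $\epsilon N$ letters are left without a tail.

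The total number of leaf bits is at most $\epsilon^{-24-5A^{0.6}}$. Choose $A$ with $A\ge25+5A^{0.6}$.

When a digit node is opened, the past consists exactly of the blank bits and an initial segment of the digits of each letter used so far. The induction in Lemma 4 therefore applies to it. So (2) remains valid. So does (3), because the digits of a letter carry at most $R$ bits of information about $X$. We obtain $\|P-Q\|_{\rm TV}\le\epsilon$ and a rate of $R+O(\epsilon)$.

The decoder applies $\phi$ to the available digits, padded with zeros. For a letter with a tail, the result differs from $\hat X$ with $P$-probability at most $\epsilon$. Hence the expected distortion under $Q$ is at most $D+O(\epsilon)$, and the same bound holds for some choice of the frozen values.

Every head involves $O(\lambda)$ stored bits, by Lemma 7 and Proposition 9. Every tail involves at most
$$\sum_i\Big(J'(\alpha_i)+\frac{8\tau}{\alpha_i^3}\Big)\le3\sum_{1\le\alpha\le\lambda}\Big(1+\log_2\frac{A\lambda}{\alpha}\Big)+O(\tau)=O(\lambda)$$
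stored bits. The work is $O(N\lambda\ln\lambda)$. Rescaling $\epsilon$ by a constant completes the proof. ∎

## VII. Conclusion

For the binary symmetric source, the least check degree that allows a gap $\epsilon$ is $(1+o(1))R\ln(1/\epsilon)/\ln(1/B)$. Coupled LDGM codes come arbitrarily close to this constant with polynomial block length and a nearly linear decimation encoder. The encoder samples the Gibbs measure at the Shannon temperature, the choice advocated in [1] on numerical and heuristic grounds.

The result is asymptotic. We have not optimized the exponent 21, and the enumeration in the coupling step makes the constants far too large for practice. It remains open whether the Poisson ensemble of [1], with plain belief propagation, also needs only polynomial block length. We also do not know whether the factor $\ln\ln(1/\epsilon)$ can be removed, or what the best constant in the degree is for general sources.

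## Appendix A: Proof of Lemma 8

Let $H$ be the conditional entropy of the incoming channel. Put
$$\delta=2^{-7a},\qquad\gamma=a^{-1/4},\qquad d=(1+3\gamma)s,\qquad p=2^hd/M,$$
$$K=\lfloor M\,I(b;X)-gH-\delta M\rfloor.$$
For large $a$ we have $p<1$, $1\le K\le RM$ and $g+K\le M^2$.

Let $G$ be a random $M\times(g+K)$ array with independent entries in $\mathbb F_2^h$. Each entry is uniform with probability $p$ and zero otherwise. We view $G$ as a linear map into $\mathbb F_2^{hM}$.

In this appendix, $(V,Y)$ denotes the $g$ incoming copies and $(b,X)$ the $M$ letters. For $v=(v',v'')\in\mathbb F_2^g\times\mathbb F_2^K$, define
$$L(v)=\frac{P(V+v'\mid Y)\,P(b+Gv\mid X)}{P(V\mid Y)\,P(b\mid X)},\qquad\Phi(G)=E\min\Big\{1,\Big(\sum_{v\ne0}L(v)\Big)^{1/2}\Big\}.$$
We first find a sparse $G$ with $\Phi(G)\le B^s/4$. Call $v\neq0$ *light* if $|v|\le2(\ln M)/p$, and *heavy* otherwise. By subadditivity of the square root, the two classes can be treated separately.

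**Step 1: light vectors.** Let $w(v)$ be the number of coordinates of $Gv$ equal to $c_*$. Then $E\sqrt{L(v)}\le B^{w(v)}$. For $|v|=j$, the variable $w(v)$ is binomial with mean
$$\mu_j=M2^{-h}\big(1-(1-p)^j\big)\ge d.$$
Since $1-(1-p)^j\ge pj/(1+pj)$, light vectors also have $\mu_j\ge jd/(3\ln M)$. This is at least a constant times $ja^2$. For large $a$, it follows that
$$e^{-\gamma^2\mu_j/2}\le M^{-3j},\qquad B^{\gamma\mu_j}\le M^{-3j}.$$

There are at most $M^{2j}$ vectors of weight $j$. By the Chernoff bound, with probability at least $1-2/M$ every light vector has $w(v)\ge(1-\gamma)\mu_{|v|}$. On this event,
$$\sum_{v\text{ light}}E\sqrt{L(v)}\le\sum_{j\ge1}M^{-j}B^{(1-2\gamma)d}\le\frac2M\,B^s.$$

**Step 2: heavy vectors.** For heavy $v$ we have $(1-p)^{|v|}\le M^{-2}\le2^{-h}/M$. So $Gv$ takes any given value with probability at most $2^{-hM}(1+1/M)^M\le3\cdot2^{-hM}$. Averaging over $G$ gives
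$$E_G\sum_{v\text{ heavy}}L(v)\le3\cdot2^{K-hM+\iota},\qquad\iota=-\log_2\big(P(V\mid Y)P(b\mid X)\big).$$

The mean of $\iota$ is $gH+M(h-I(b;X))$, where $I(b;X)$ refers to one letter. Hence $K-hM+E\iota\le-\delta M$. Moreover $\iota$ is a sum of at most $2M$ independent nonnegative terms $\iota_i$. Each has $E2^{\iota_i}\le2^h$, and so $E2^{\iota_i/h}\le2$. Bernstein's inequality gives, with an absolute constant $c>0$,
$$P(\iota>E\iota+\delta M/2)\le e^{-c\delta^2M/h^2}\le e^{-c2^a/(16a^2)}.$$
The contribution of heavy vectors to $\Phi(G)$ therefore has mean at most
$$e^{-c2^a/(16a^2)}+\big(3\cdot2^{-\delta M/2}\big)^{1/2}\le B^s/100$$
for large $a$, since $s\le3a^3$. With probability at least $0.9$ it is at most $B^s/10$.

**Step 3: row weights.** The number of nonzero entries in a row of $G$ is binomial with mean at most $(R+1/a)(2^h-1)d$. It exceeds $1+\gamma$ times this bound with probability at most $e^{-\gamma^2Rd/3}\le M^{-2}$.

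We can thus fix $G$ with $\Phi(G)\le B^s/4$ and with at most $(1+o_a(1))(2^h-1)Rs$ nonzero entries in every row.

**Step 4: the operation.** The last $K$ columns of $G$ are linearly independent. Otherwise some $v=(0,v'')\ne0$ would have $L(v)=1$, and $\Phi(G)$ would equal one. Complete these columns to a basis of $\mathbb F_2^{hM}$ by unit vectors, which form a matrix $F$. The relation
$$b=G(V,W)+Ff$$
defines an invertible map $(V,b)\mapsto(f,V,W)$, and property iii) holds.

Given $(Y,X,f)$, the possible configurations are $(V+v',b+Gv)$. Their weights relative to the true configuration are $L(v)$. Conditioning on further outputs only removes some vectors $v\ne0$. For each of the last $g+K$ outputs, the posterior probability of the wrong value is therefore at most $\min\{1,\sum_{v\ne0}L(v)\}$. Hence $Z\le2\Phi(G)\le B^s/2$, which is i).

By the chain rule, the informations of all children sum to $g(1-H)+M\,I(b;X)$. Each of the last $g+K$ children has $I\ge1-B^s$. So
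$$\sum_{f\text{-children}}I\le\delta M+1+M^2B^s\le2\delta M.$$
A child with $T>2^{-3a-1}$ has $I\ge2^{-6a-3}$. There are at most $16\cdot2^{-a}M$ such children, which is ii). ∎

## Appendix B: Proof of Theorem 2

The argument uses the low-weight words near each codeword, as do the bounds for linear codes in [10], [11].

Consider a decoder with $m$ code-bits and check degree at most $l$. Choose a set $\mathcal U$ containing one index $u$ for each distinct reconstruction word. Let $u^*(x)\in\mathcal U$ index a nearest one, and let $D'$ be the resulting expected distortion. Write $P_D$ for the law of $N$ independent Bernoulli$(D)$ bits $e$, and put $\Gamma=\log_2\frac{1-D}{D}$. Define
$$\Sigma=\sum_xP_D\big(x+\hat x(u^*(x))\big)=\sum_{u\in\mathcal U}P_D\big\{u^*(\hat x(u)+e)=u\big\}.$$
Jensen's inequality, applied to uniform $x$, gives
$$\log_2\Sigma\ge N\big(R-(D'-D)\Gamma\big).\tag{6}$$

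Let $m_d$ be the number of code-bits read by at most $d$ checks. A greedy choice gives a set $\mathcal I$ of at least $m_d/(1+dl)$ of them, no two read by the same check. For $i\in\mathcal I$, let $S_i(u)$ be the set of checks whose value changes when $u_i$ is flipped. These sets are disjoint and have size at most $d$.

If $u^*(\hat x(u)+e)=u$, then $e$ cannot have a strict majority of ones on any $S_i(u)$. On a set of size $j$ with $1\le j\le d$, a strict majority has probability at least
$$\binom{j}{\lfloor j/2\rfloor+1}\Big(\frac B2\Big)^jD\ \ge\ \pi:=\frac{D\,B^d}{2(d+1)}.$$

Let $k(u)$ be the number of $i\in\mathcal I$ for which $S_i(u)$ is empty. Flipping any subset of these bits leaves $\hat x(u)$ unchanged, so $\sum_{u\in\mathcal U}2^{k(u)}\le2^m$. Since $\pi\le1/2$,
$$\Sigma\le\sum_{u\in\mathcal U}(1-\pi)^{|\mathcal I|-k(u)}\le2^m(1-\pi)^{|\mathcal I|}.$$
Together with (6), this gives
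$$\frac mN-R+(D'-D)\Gamma\ \ge\ \frac{m_d}{N}\cdot\frac{D\,B^d}{2(d+1)(1+dl)}.\tag{7}$$

Under the hypotheses of Theorem 2, the left side is at most $(1+\Gamma)\epsilon$. Also (7) gives $m/N\ge R-\Gamma\epsilon$. Take $d=\lceil(1+\eta/2)l/R\rceil$. There are at most $lN$ edges, so at most $NR/(1+\eta/2)$ code-bits have degree above $d$. For small $\epsilon$, $m_d/N$ is therefore bounded below by a positive constant. Hence
$$\epsilon\ge c(D,\eta)\,(l+1)^{-3}B^{(1+\eta/2)l/R}.$$
This forces $l\ge(1-\eta)l^*(\epsilon)$ when $\epsilon$ is small. ∎

For the Poisson ensembles of [1] in the infinite length limit, $m/N\to R$ and the code-bit degrees are Poisson with mean $l/R$. Taking $d=\lfloor Bl/R\rfloor$ in (7) and using Stirling's formula gives $D'-D\ge e^{-(1-B+o(1))l/R}$, as stated in Section II.
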